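# The Typical Settling Time of Finite-time Zero-Gradient-Sum Algorithms with Noisy Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies how long the finite-time Zero-Gradient-Sum (ZGS) algorithm takes on a large network whose local costs come from noisy data. The noise is assumed to be concentrated and symmetric, as centered Gaussian noise is. For quadratic costs on any connected undirected weighted graph, we prove that the exact optimum is reached, with high probability, within a time proportional to a Sobolev constant of the graph times the cube of a logarithm. For independent isotropic Gaussian noise of fixed level and fixed gains, a lower bound matches this on every graph up to the logarithmic factor. In that setting, the settling time on a $d$-dimensional grid is polylogarithmic in the number of agents exactly when the smaller coupling exponent is at most $(d-2)/(d+2)$, although the worst-case time is always polynomial. The upper bound extends to smooth strongly convex costs when the noise is small, and at any noise level if a warm start and one more logarithm are allowed. It also holds under deterministic switching among connected graphs.

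**Keywords:** Multi-agent system, convex optimization, settling time, concentration of measure, Sobolev inequality.

## 1. INTRODUCTION

In distributed estimation and learning, each agent forms a local cost from its own measurements, and the network minimizes the sum. The agents observe the same unknown quantity, and their local minimizers differ because of noise. Since such networks can be very large, it is important to know how the running time grows with the number $N$ of agents when the gain of each link is fixed.

The ZGS algorithms of Lu and Tang (2012) start at the local minimizers, keep the sum of the gradients at zero, and converge exponentially. Song and Chen (2016) obtained finite-time convergence with non-Lipschitz coupling, as used for consensus by Wang and Xiao (2010). Wu and Li (2020) adopted the two-power coupling of Parsegov et al. (2013), with exponents $1\pm\nu$, and treated fixed and switching topologies. Later designs let the user assign a deadline, e.g., De Villeros et al. (2024). With unit weights and fixed gains, however, the bound of Wu and Li is of order $N^{\nu/4}/\lambda_2$, where $\lambda_2$ is the algebraic connectivity. This exceeds the time constant $1/\lambda_2$ of the linear algorithm, so it leaves open whether finite-time coupling helps on a large network.

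Sharper results are known for related dynamics. For homogeneous gradient flows, Bungert and Burger (2020) bound the extinction time by a multiple of $\Gamma\|x(0)\|^\nu$, where $\Gamma$ is a Sobolev constant, and some initial states attain this bound. For $N$ noisy agents it has order $\Gamma N^{\nu/2}$. Amir et al. (2025) and Gan (2026) study worst-case consensus times of asynchronous $\ell^p$ relaxation. For linear averaging from independent initial values, Elboim et al. (2022, 2025) show that a fixed accuracy $\varepsilon$ is reached in polylogarithmic time. Their bounds are polynomial in $1/\varepsilon$, and their proofs use linearity. Zuo (2026) lists random initial values for $\ell^p$ relaxation as an open direction. To our knowledge, the order of the exact settling time with random data has not been determined, even for consensus.

This paper determines that order, up to logarithms, for the algorithm of Wu and Li with quadratic costs and Gaussian noise. On every connected graph, the factor $N^{\nu/2}$ above can be replaced by $\ln^3N$, while the factor $\Gamma$ is necessary. On a three-dimensional grid with $\nu\ge4/5$, the exact optimum is therefore reached in time $O(\ln^3N)$, far below the diameter. The upper bound holds for all concentrated, symmetric noise. It covers non-quadratic costs under a small-noise condition, which a warm start removes. The main tool is a new inequality showing that the expected dissipation of a centered, concentrated random state is at least linear in its expected energy, up to a small remainder.

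Section 2 gives the notations and the tools from probability and graph theory. Section 3 proves the main results. Section 4 works out an example, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notations and Concentration

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $s_+=\max\{s,0\}$, and $\|Y\|_{L^m}=(\mathbb E|Y|^m)^{1/m}$. For $x=[x_1^T,\dots,x_N^T]^T\in\mathbf R^{Nn}$, the vector $x^k\in\mathbf R^N$ collects the $k$th coordinates of the agents. The orthogonal projection $\Pi$ subtracts the average over the agents. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in this section.

**Definition 1.** A random vector $X$ is *$\sigma$-concentrated* if $\|g(X)-\mathbb Eg(X)\|_{L^m}\le\sigma m$ for every 1-Lipschitz real function $g$ and every $m\ge1$.

By Markov's inequality, such a vector satisfies
$$\mathbb P\big(|g(X)-\mathbb Eg(X)|\ge e\sigma m\big)\le e^{-m}.\tag{1}$$

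The Poincaré inequality $\operatorname{Var}g(X)\le\sigma^2\mathbb E\|\nabla g(X)\|^2$ implies $\sigma$-concentration, a principle due to Gromov and Milman (1983). Indeed, let $A_m=\|g-\mathbb Eg\|_{L^m}$. Applying the inequality to $|g-\mathbb Eg|^{m/2}$ gives $A_m^m\le A_{m/2}^m+(\sigma m/2)^2A_m^{m-2}$ for $m\ge2$, and one inducts from $A_m\le\sigma$ for $m\le2$. Examples are Gaussian vectors with covariance at most $\sigma^2I$, and vectors of independent blocks that each satisfy the Poincaré inequality.

**Lemma 1.** Let $X$ be $\sigma$-concentrated.

(i) If $X'$ is an independent copy, then $X-X'$ is $2\sigma$-concentrated.

(ii) If $g$ is $\Lambda$-Lipschitz on a Borel set $\Omega$ and $\mathbb E[g(X)1_\Omega(X)]=0$, then $\|g(X)1_\Omega(X)\|_{L^m}\le2\Lambda\sigma m$ for all $m\ge1$.

**Proof 1.** For (i), apply Definition 1 first conditionally on $X'$, and then to the 1-Lipschitz function $y\mapsto\mathbb Eg(X-y)$.

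For (ii), extend $g$ to a $\Lambda$-Lipschitz function $G$ on the whole space, and let $b=\mathbb EG$. Hölder's inequality gives
$$|b|\,\mathbb P(\Omega)=|\mathbb E[(G-b)1_\Omega]|\le\|G-b\|_{L^m}\mathbb P(\Omega)^{1-1/m}.$$
Hence $\|g1_\Omega\|_{L^m}\le\|G-b\|_{L^m}+\|b1_\Omega\|_{L^m}\le2\|G-b\|_{L^m}$. ∎

### 2.2 Graph Theory and the Sobolev Constant

The network is a connected undirected graph on $N\ge2$ agents with weights $a_{ij}=a_{ji}\ge0$. Let $\bar a=\max_i\sum_ja_{ij}$. Fix $\nu\in(0,1)$ and put $r=2-\nu$.

**Definition 2.** The dissipation of $u\in\mathbf R^N$ and the Sobolev constant of the graph are
$$D(u)=\sum_{i<j}a_{ij}|u_i-u_j|^r,\qquad \Gamma=\max_{\mathbf 1^Tu=0,\ \|u\|=1}\frac1{D(u)}.$$

At $\nu=0$ this formula would give $1/\lambda_2$. For $x\in\mathbf R^{Nn}$ let $D(x)=\sum_kD(x^k)$. Since $r<2$,
$$\|\Pi x\|^r\le\sum_k\|\Pi x^k\|^r\le\Gamma D(x).\tag{2}$$

**Lemma 2.** If $u\in\mathbf R^N$ has at most $K\le N/2$ nonzero entries, then $\sum_i|u_i|^r\le2K^{\nu/2}\Gamma D(u)$.

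**Proof 2.** By Cauchy–Schwarz, $\|\Pi u\|^2=\|u\|^2-(\mathbf 1^Tu)^2/N\ge\|u\|^2/2$. By Hölder's inequality, $\sum_i|u_i|^r\le K^{\nu/2}\|u\|^r$. Now use (2). ∎

The next lemma replaces small support by the condition that few agents behave alike. It adapts the localization method of Lee et al. (2014), using the exponential shifts of Miller et al. (2013).

**Lemma 3.** For a bounded random vector $Y\in\mathbf R^N$, define
$$s_i=\|Y_i\|_{L^r},\qquad \rho_{ij}=\|Y_i-Y_j\|_{L^r},\qquad B_i=\{j:\rho_{ij}\le s_i/64\}.$$
Suppose that $s_i>0$ and $|B_i|\le K\le N/2$ for all $i$ in a set $U$. Then, for $\ell\ge\ln(4N)$,
$$\sum_{i\in U}s_i^r\le C\ell^rK^{\nu/2}\,\Gamma\,\mathbb ED(Y).$$

**Proof 3.** Take independent exponential variables $\beta_i$, $i\in U$, of mean one. For $i\in U$ and every agent $j$, set
$$g_i(j)=\frac{s_i\beta_i}{64\ell}-\rho_{ij},\qquad u_i(j)=\Big(g_i(j)-\max\big\{0,\max_{i'\in U\setminus\{i\}}g_{i'}(j)\big\}\Big)_+.$$
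The vectors $u_i$ have disjoint supports, and $|u_i(j)-u_i(j')|\le2\rho_{jj'}$. Each edge meets at most two supports, so $\sum_iD(u_i)\le8\,\mathbb ED(Y)$.

The event $\mathcal A=\{\max_i\beta_i\le\ell\}$ has probability at least $3/4$. On $\mathcal A$ we have $g_i(j)<0$ for $j\notin B_i$, so $u_i$ is supported in $B_i$. By Lemma 2,
$$\sum_{i,j}u_i(j)^r\le16K^{\nu/2}\Gamma\,\mathbb ED(Y)\quad\text{on }\mathcal A.\tag{3}$$

Fix $j\in U$ and let $U_j=\{i\in U:j\in B_i\}$. This set contains $j$, and $s_j\le2s_i$ for all $i\in U_j$. Put
$$M_i=\max\big\{0,\max_{i'\in U_j\setminus\{i\}}g_{i'}(j)\big\},$$
which is independent of $\beta_i$. For all real $y$ and $w\ge0$ we have $\mathbb P(\beta_i>y+w)\ge e^{-w}\mathbb P(\beta_i>y)$. Thus, for $i\in U_j$,
$$\mathbb P\Big(g_i(j)>M_i+\frac{s_j}{256\ell}\Big)\ge e^{-1/2}\,\mathbb P\big(g_i(j)>M_i\big).$$
The events on the right are disjoint. Their probabilities sum to one, because almost surely $g_j(j)>0$ and there are no ties.

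On $\mathcal A$ we have $u_i(j)=(g_i(j)-M_i)_+$ for $i\in U_j$. Therefore, with probability at least $e^{-1/2}-1/4>1/3$, the event $\mathcal A$ holds and some $u_i(j)$ exceeds $s_j/(256\ell)$. Integrating (3) over $\mathcal A$ proves the lemma. ∎

## 3. MAIN RESULTS

Consider agents $\dot x_i=u_i$ with $x_i\in\mathbf R^n$. They seek the minimizer $x^*$ of
$$f(x)=\sum_{i=1}^Nf_i(x),\qquad f_i(x)=F_i(x,\xi_i).$$
Here $F_i$ is deterministic, and the random vector $\xi_i$ is the data of agent $i$. Gradients and Hessians refer to the first argument.

**Assumption 1.** Each $F_i(\cdot,\eta)$ is twice continuously differentiable, with $\theta I_n\le\nabla^2F_i\le\Theta I_n$ for some $0<\theta\le\Theta$. For some $\kappa\ge0$ and all arguments,
$$\|\nabla F_i(y,\eta)-\nabla F_i(y,\eta')\|\le\Theta\|\eta-\eta'\|,$$
$$\|\nabla^2F_i(y,\eta)-\nabla^2F_i(y',\eta')\|\le\kappa\big(\|y-y'\|+\|\eta-\eta'\|\big).$$

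**Assumption 2.** The vector $\xi=(\xi_1,\dots,\xi_N)$ is $\sigma$-concentrated, and at least one of the following symmetries holds.

(a) The vectors $\xi$ and $-\xi$ have the same law, and there is a point $x^\circ$ such that $F_i(2x^\circ-y,-\eta)=F_i(y,\eta)$ for all $i,y,\eta$.

(b) All $F_i$ coincide, and a transitive group of permutations of the agents preserves both the weights and the law of $\xi$.

Case (a) includes least squares with centered Gaussian errors and full-column-rank regressors, where $x^\circ$ is the unknown parameter and $\kappa=0$. It also includes even losses of $x-x^\circ-\xi_i$ with symmetric noise. Case (b) allows skewed, independent and identically distributed noise on graphs such as tori. In both cases $x^*$ is the minimizer for the realized data.

Let $\chi=\Theta/\theta$. From now on, constants depend only on $\chi$ unless stated otherwise. By Assumption 1, the local minimizer $x_i^*$ is a $\chi$-Lipschitz function of $\xi_i$.

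The algorithm of Wu and Li (2020), with $\nu$ in place of their $q/p$, is
$$u_i=-\big(\nabla^2f_i(x_i)\big)^{-1}\sum_{j=1}^Na_{ij}\,\phi(x_i-x_j),\tag{4a}$$
$$x_i(0)=x_i^*,\tag{4b}$$
where $\phi(s)=\operatorname{sgn}(s)(\alpha_1|s|^{1-\nu}+\alpha_2|s|^{1+\nu})$ acts element-wise, $\alpha_1>0$ and $\alpha_2\ge0$. The settling time $T$ is the first time at which $x_i=x^*$ for all $i$.

We first recall the Lyapunov argument of Lu and Tang (2012) and Wu and Li (2020), stated with $\Gamma$ as in Bungert and Burger (2020). Let
$$W=\frac2\Theta\sum_i\big(f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big).$$

**Lemma 4.** Under Assumption 1, every solution of (4a) with $\sum_i\nabla f_i(x_i(0))=0$ exists for all $t\ge0$ and satisfies
$$\chi^{-1}\sum_i\|x_i-x^*\|^2\le W\le\|\Pi x\|^2,\qquad \dot W\le-\frac{2\alpha_1}\Theta D(x),\tag{5}$$
$$T\le t+\frac{\Theta\Gamma}{\nu\alpha_1}W(t)^{\nu/2}.\tag{6}$$

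**Proof 4.** Since $\phi$ is odd, the gradient sum remains zero. Strong convexity gives the first inequality. Replacing $x^*$ in $W$ by the average of the $x_i$ cannot decrease $W$, because the gradient sum vanishes and $x^*$ minimizes $f$. The Hessian bound then gives the second inequality. Next,
$$\dot W=-\frac2\Theta\sum_{i<j}a_{ij}(x_i-x_j)^T\phi(x_i-x_j),$$
which gives the third and keeps the solution bounded. By (2), $\frac d{dt}W^{\nu/2}\le-\nu\alpha_1/(\Theta\Gamma)$ while $W>0$. This proves (6). ∎

We also need to control the dependence on the data. For a solution of (4), define
$$v(t)=\max_i\|\dot x_i(t)\|,\qquad J(t)=\frac\kappa\theta\int_0^tv(s)\,ds.$$

**Lemma 5.** Under Assumption 1, let $x,x'$ solve (4) with data $\xi,\xi'$, and let $J,J'$ be the corresponding functions. Then
$$\|x(t)-x'(t)\|^2\le2\chi^3e^{J(t)+3J'(t)}\|\xi-\xi'\|^2.$$

**Proof 5.** Let $H,H'$ be the block-diagonal Hessians along the two solutions. Put $\delta=x-x'$ and $Q=\delta^TH\delta+\theta\|\xi-\xi'\|^2$. For almost every $t$,
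$$\dot Q=2\delta^T(H\dot x-H'\dot x')+2\delta^T(H'-H)\dot x'+\delta^T\dot H\delta.$$
The first term is nonpositive because $\phi$ is increasing. The second is at most $\kappa v'(3\|\delta\|^2+\|\xi-\xi'\|^2)$, and the third is at most $\kappa v\|\delta\|^2$. Hence $\dot Q\le(\kappa/\theta)(v+3v')Q$. Since $Q(0)\le(\Theta\chi^2+\theta)\|\xi-\xi'\|^2$, Gronwall's inequality gives the result. ∎

In particular, the solution is unique. It is continuous in $\xi$, since (5) bounds the speeds locally uniformly in $\xi$.

With noisy data, $W(0)$ has order $\sigma^2Nn$, and (6) loses a power of $N$ because (2) is sublinear in the energy $\|\Pi x\|^2$. The next inequality removes this loss.

**Proposition 1.** Let $X\in\mathbf R^N$ be $\sigma$-concentrated, with $\mathbb EX=0$ and $\mathbf 1^TX=0$. For every $\ell\ge\ln(4N)$,
$$\mathbb E\|X\|^2\le C\sigma^\nu\ell^2\,\Gamma\,\mathbb ED(X)+C\sigma^2e^{-3\ell},\tag{7}$$
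where $C$ is an absolute constant.

**Proof 6.** Let $X'$ be an independent copy and $Z=(X-X')/(2\sigma)$. Then $Z$ is symmetric and 1-concentrated, and $\mathbf 1^TZ=0$. Moreover, $\mathbb E\|Z\|^2=\mathbb E\|X\|^2/(2\sigma^2)$, and $\mathbb ED(Z)\le\sigma^{-r}\mathbb ED(X)$ by convexity. It suffices to prove (7) for $Z$ with $\sigma=1$.

*Step 1: decomposition into levels.* We use dyadic truncation, as in Bakry et al. (1995). Let $h$ range over $h_0,2h_0,4h_0,\dots$, where $h_0=150\ell/\sqrt N$. Put
$$\pi_i(h)=\mathbb P(Z_i>h),\qquad S_0=\sum_i\mathbb E\min\{|Z_i|,2h_0\}^2,\qquad S=\sum_{i,h}h^2\pi_i(2h).$$
The sum $S$ is finite because $\mathbb E\|Z\|^2$ is. If $|Z_i|>2h_0$, then $2h<|Z_i|\le4h$ for some level $h$. By symmetry,
$$\mathbb E\|Z\|^2\le S_0+32S.\tag{8}$$
Hölder's inequality and (2) give
$$S_0\le(2h_0)^\nu\,\mathbb E\sum_i|Z_i|^r\le(2h_0\sqrt N)^\nu\,\mathbb E\|Z\|^r\le300\,\ell\,\Gamma\,\mathbb ED(Z).\tag{9}$$

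*Step 2: two classes of terms in $S$.* Since $\|Z_i\|_{L^6}\le6$, we have $\pi_i(2h)\le\min\{1,(3/h)^6\}$. The terms with $\pi_i(2h)<e^{-8\ell}$ therefore sum to at most
$$Ne^{-4\ell}\sum_hh^2\min\{1,(3/h)^3\}\le Ce^{-3\ell}.$$
The terms with $\pi_i(2h)<\pi_i(h)/8$ sum to at most
$$\frac18\sum_{i,h}h^2\pi_i(h)\le\frac{S_0}8+\frac S2.$$
It remains to treat, at each level $h$, the set
$$U_h=\{i:\ \pi_i(2h)\ge e^{-8\ell}\ \text{and}\ \pi_i(2h)\ge\pi_i(h)/8\}.$$

*Step 3: few agents behave alike.* Fix $h$, let $Y_i=\min\{(Z_i/h-1)_+,1\}$, and use the notation of Lemma 3. Then $\pi_i(2h)\le s_i^r\le\pi_i(h)$. For $i\in U_h$, let $\bar Y$ be the average of $Y_j$ over $j\in B_i$. Since $\|\bar Y-Y_i\|_{L^r}\le s_i/64$,
$$\mathbb P\big(|\bar Y-Y_i|\ge1/4\big)\le s_i^r/16\le\pi_i(2h)/2\le1/4.$$
We have $Y_i=1$ with probability at least $\pi_i(2h)$, and $Y_i=0$ with probability at least $1/2$. Therefore
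$$\mathbb P(\bar Y\ge3/4)\ge e^{-8\ell}/2,\qquad\mathbb P(\bar Y\le1/4)\ge1/4.$$
Whatever the value of $\mathbb E\bar Y$, it follows that $\mathbb P(|\bar Y-\mathbb E\bar Y|\ge1/4)>e^{-9\ell}$.

On the other hand, $h\sqrt{|B_i|}\,\bar Y$ is a 1-Lipschitz function of $Z$. By (1) with $m=9\ell$, we must have $h\sqrt{|B_i|}/4<9e\ell$. Hence
$$|B_i|\le(100\ell/h)^2\le N/2.$$

*Step 4: summation.* Lemma 3 and the identity $r+\nu=2$ give
$$\sum_{i\in U_h}h^2\pi_i(2h)\le Ch^2\ell^r(\ell/h)^\nu\,\Gamma\,\mathbb ED(Y)=C\ell^2\,\Gamma\,\mathbb ED(hY).$$
The number $h|Y_i-Y_j|$ is the length of the part of $[h,2h]$ lying between $Z_i$ and $Z_j$. These lengths sum over the levels to at most $|Z_i-Z_j|$. Since $r\ge1$, the quantities $D(hY)$ sum to at most $D(Z)$. Together with Step 2, this yields
$$S\le S/2+S_0/8+Ce^{-3\ell}+C\ell^2\,\Gamma\,\mathbb ED(Z).$$
Combining this with (8) and (9) proves (7). ∎

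We can now bound the settling time in terms of
$$\tau=\frac{\Theta\,\sigma^\nu\,\Gamma}{\alpha_1}.$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $\ell\ge\ln(4Nn)$. There are constants $C,c$, depending only on $\chi$, with the following property. If
$$\kappa\sigma\sqrt n\,\bar a\,\Gamma\,\ell^4\Big(1+\frac{\alpha_2}{\alpha_1}(\sigma\ell)^{2\nu}\Big)\le c\,\theta,\tag{10}$$
then with probability at least $1-e^{-\ell}$ the algorithm (4) satisfies
$$T\le C\tau\,(\ell^3+1/\nu).\tag{11}$$
For quadratic costs with deterministic Hessians we have $\kappa=0$, so (10) always holds.

**Proof 7.** Let $\Omega_t=\{\xi:J(t)\le1/4\}$. By Lemma 5, for $s\le t$ the map $\xi\mapsto x(s)$ is $\Lambda$-Lipschitz on $\Omega_t$, with $\Lambda=\sqrt{6\chi^3}$.

In case (a), replacing $\xi$ by $-\xi$ reflects the solution about $x^\circ$. In case (b), permuting the data by a group element permutes the solution. Both operations preserve $J$ and the law of $\xi$. Therefore
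$$\mathbb E\big[(x_i(s)-x_j(s))1_{\Omega_t}\big]=0,\qquad s\le t.\tag{12}$$
Lemma 1(ii) then gives
$$\big\|(x_i^k(t)-x_j^k(t))1_{\Omega_t}\big\|_{L^m}\le C\sigma m,\qquad m\ge1.\tag{13}$$

*Step 1: exponential decay of the mean energy.* Let $t_0$ be any time with $\mathbb P(\Omega_{t_0})\ge1/2$, and condition on $\Omega=\Omega_{t_0}$. For $t\le t_0$, each $\Pi x^k(t)$ is centered by (12). It is also $4\Lambda\sigma$-concentrated. To see this, apply Lemma 1(ii) to $g(\Pi x^k(t))$ minus its conditional mean, and divide by $\mathbb P(\Omega)^{1/m}\ge1/2$.

Put $w(t)=\mathbb E[W(t)\mid\Omega]$. Summing (7) over $k$ and using $n\le e^\ell$, we obtain
$$w(t)\le C\sigma^\nu\ell^2\,\Gamma\,\mathbb E[D(x(t))\mid\Omega]+C\sigma^2e^{-2\ell}.$$
By (5), for almost every $t\le t_0$,
$$\dot w\le-\frac{w-C_1\sigma^2e^{-2\ell}}{C_1\tau\ell^2},\tag{14}$$
where $C_1$ depends only on $\chi$, and not on $t_0$. Centering and concentration also give $w(0)\le C\sigma^2Nn\le C\sigma^2e^\ell$. We now fix $t_0=3C_1\tau\ell^3$.

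*Step 2: the event $\Omega_{t_0}$ is likely.* If $\kappa=0$, it is the whole space. In general, let $M(t)=\max_{i,j,k}|x_i^k(t)-x_j^k(t)|$. From (13) and $N^2n\le e^{2\ell}$ we get $\|M(t)1_{\Omega_t}\|_{L^{4\ell}}\le C\sigma\ell$. Also $v\le\theta^{-1}\bar a\sqrt n\,\phi(M)$, and $\phi(bs)\le(1+b^2)\phi(s)$ for $b,s\ge0$. Hence
$$\|v(t)1_{\Omega_t}\|_{L^{2\ell}}\le C\theta^{-1}\bar a\sqrt n\,\phi(\sigma\ell).\tag{15}$$
Consider
$$I=\frac\kappa\theta\int_0^{t_0}v(t)1_{\Omega_t}\,dt=\min\{J(t_0),1/4\}.$$
By Minkowski's inequality, $\|I\|_{L^{2\ell}}\le C\kappa\theta^{-2}t_0\bar a\sqrt n\,\phi(\sigma\ell)$. This is at most $1/(4e)$ when the constant in (10) is small enough. Since $I=1/4$ outside $\Omega_{t_0}$, Markov's inequality gives $\mathbb P(\Omega_{t_0})\ge1-e^{-2\ell}\ge1/2$.

*Step 3: exact convergence.* Step 1 now applies, and (14) gives
$$w(t_0)\le e^{-3\ell}w(0)+C_1\sigma^2e^{-2\ell}\le C\sigma^2e^{-2\ell}.$$
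Thus $W(t_0)\le C\sigma^2$ outside an event of probability at most $2e^{-2\ell}\le e^{-\ell}$. Applying (6) at $t=t_0$ proves (11). ∎

**Remark 1.** For $\kappa=0$ the bound tolerates bias. Shift $\xi$ by any vector $\mu$, which may depend on $\xi$. When the unshifted solution settles, the shifted one has $W\le C\|\mu\|^2$ by Lemma 5. By (6), the settling time increases by at most $C\Theta\Gamma\|\mu\|^\nu/(\nu\alpha_1)$.

We next show that the factor $\Gamma$ is necessary on every graph. Consider the quadratic costs
$$f_i(x)=\tfrac12(x-x^\circ-\xi_i)^TH_i(x-x^\circ-\xi_i),\qquad\theta I_n\le H_i\le\Theta I_n,\tag{16}$$
with deterministic $H_i$ and independent $\xi_i\sim\mathcal N(0,\sigma^2I_n)$. Assumptions 1 and 2 hold with $\kappa=0$.

**Theorem 2.** For the costs (16), every connected graph and every $\varepsilon\in(0,1)$, the algorithm (4) satisfies
$$T\ge\frac{c\,\varepsilon^2\,\tau}{1+(\alpha_2/\alpha_1)\sigma^{2\nu}}\tag{17}$$
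with probability at least $1-\varepsilon$.

**Proof 8.** Let $\omega(b)=\alpha_1+4\alpha_2|b|^{2\nu}$. Hölder continuity of the lower power and the mean value theorem for the upper power give
$$|\phi(b')-\phi(b)|\le\big(\omega(b)+\omega(b')\big)|b'-b|^{1-\nu}.$$

Take $\psi\in\mathbf R^N$ with $\mathbf 1^T\psi=0$, and regard it as a vector of $\mathbf R^{Nn}$ supported on the first coordinates of the agents. Let $x,x'$ be the solutions with data $\xi,\xi+\psi$. Put $z=x'-x-\psi$, so that $z(0)=0$.

For a pair $i<j$, write $b=x_i^1-x_j^1$, $b'=x_i'^1-x_j'^1$ and $\eta=\psi_i-\psi_j$. The first coordinate of this pair contributes
$$-a_{ij}\big(\phi(b')-\phi(b)\big)(b'-b-\eta)$$
to the derivative of $\frac12\sum_iz_i^TH_iz_i$. The other coordinates contribute nonpositive terms. The displayed term is positive only if $b'-b$ lies between $0$ and $\eta$, and it is then at most $a_{ij}(\omega(b)+\omega(b'))|\eta|^r$.

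Suppose both solutions have settled by time $t$. Then $x'(t)-x(t)$ is orthogonal to $\psi$, so $\|z(t)\|\ge\|\psi\|$. Consequently,
$$\frac\theta2\|\psi\|^2\le R_\psi(\xi)+R_\psi(\xi+\psi),\qquad R_\psi(\xi)=\int_0^t\sum_{i<j}a_{ij}|\psi_i-\psi_j|^r\,\omega(x_i^1-x_j^1)\,ds.\tag{18}$$

Choose $\psi$ with $\|\psi\|=1$ and $D(\psi)=1/\Gamma$, and let $t$ be the right side of (17). By (13),
$$\mathbb ER_\psi\le Ct(\alpha_1+\alpha_2\sigma^{2\nu})/\Gamma\le\theta\varepsilon^2\sigma^\nu/8$$
when $c$ is small enough. Let
$$\mathcal B=\{\xi:\ T\le t,\ R_\psi(\xi)\le\theta\varepsilon\sigma^\nu/4\}.$$
Markov's inequality gives $\mathbb P(T\le t)\le\mathbb P(\mathcal B)+\varepsilon/2$.

If two points of $\mathcal B$ differ by $s\psi$, then (18), applied to $s\psi$, gives $|s|^\nu\le\varepsilon\sigma^\nu$. Hence $|s|\le\varepsilon\sigma$. So every line parallel to $\psi$ meets $\mathcal B$ in a set of diameter at most $\varepsilon\sigma$. The component of $\xi$ along $\psi$ is $\mathcal N(0,\sigma^2)$ and independent of the orthogonal part. Thus $\mathbb P(\mathcal B)\le\varepsilon/\sqrt{2\pi}<\varepsilon/2$. ∎

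**Corollary 1.** Consider the costs (16) on the grid $\{1,\dots,L\}^d$ with unit weights, so that $N=L^d$. Let
$$\gamma=\max\{0,\ 2-(d+2)\nu/2\}.$$
For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon-1/N$,
$$c\,\varepsilon^2L^\gamma\le T\le CL^\gamma\ln^3N,$$
where $c,C$ depend only on $d,\nu,n,\sigma,\theta,\Theta,\alpha_1,\alpha_2$. The typical settling time is therefore polylogarithmic in $N$ if and only if $\nu\ge4/(d+2)$.

**Proof 9.** By Theorems 1 and 2, it suffices to show that $\Gamma$ has order $L^\gamma$. Testing Definition 2 with the centered indicator of one vertex gives $\Gamma\ge c$. Testing it with a centered coordinate function gives $\Gamma\ge cL^{r-d\nu/2}$. Together these give $\Gamma\ge cL^\gamma$.

For $d\ge2$, put $r^*=dr/(d-r)$. The classical Sobolev–Poincaré inequality on a cube bounds the $L^{r^*}$ distance of a function from its mean by the $L^r$ norm of its gradient, with a constant independent of the side length. Applied to the multilinear interpolation of $u$, it gives a number $b$ such that
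$$\Big(\sum_i|u_i-b|^{r^*}\Big)^{1/r^*}\le CD(u)^{1/r}.$$
Comparing norms on $\mathbf R^N$ yields $\|\Pi u\|\le CN^{(1/2-1/r^*)_+}D(u)^{1/r}$, that is, $\Gamma\le CL^\gamma$.

For $d=1$, Hölder's inequality gives $|u_i-u_j|\le L^{1-1/r}D(u)^{1/r}$. Hence $\Gamma\le L^{3r/2-1}=L^\gamma$. ∎

**Remark 2.** Since $\nu<1$, the polylogarithmic regime exists exactly when $d\ge3$. Its boundary is $r=2d/(d+2)$, a familiar critical exponent of singular diffusion (DiBenedetto (1993)). The speed does not come from large inputs: by (15), at each time they are polylogarithmic with high probability. It does rely on continuous communication, since a sampled implementation needs at least as many rounds as the diameter.

For non-quadratic costs on grids in this regime, (10) requires $\sigma$ to be at most a constant times $\ln^{-4}N$, with the other parameters fixed. We now remove this condition by replacing (4b) with a warm start, which is gradient descent with finite-time averaging. Given a stage length $t_1$ and an integer $k_0\ge1$, the agents proceed as follows.

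1. Set $\zeta_i[0]=x_i^*$.
2. For $k=0,\dots,k_0$, run (4) for time $t_1$ with the auxiliary costs $\frac\Theta2\|x-\zeta_i[k]\|^2$. Call the resulting state $y_i[k]$, and set $\zeta_i[k+1]=y_i[k]-\nabla f_i(y_i[k])/\Theta$.
3. Solve $\nabla f_i(x_i)=\Theta(y_i[k_0]-\zeta_i[k_0])$ locally, and run (4a) with the true costs from this point.

The agents need a common clock and the values $t_1,k_0,\Theta$. As in (4b), local computations are counted as instantaneous.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, with arbitrary $\kappa$ and $\sigma$. Let $\ell\ge\ln(4Nn)$, $k_0=\lceil2\chi\ell\rceil+1$ and $t_1=C_2\tau(\ell^3+1/\nu)$, where $C_2$ is a sufficiently large constant depending only on $\chi$. The warm-started algorithm reaches $x^*$ in finite time for every $\xi$. With probability at least $1-e^{-\ell}$, its total running time is at most $C\tau\ell(\ell^3+1/\nu)$.

**Proof 10.** Each auxiliary run preserves the sum of the states. The last run therefore starts with zero gradient sum, and Lemma 4 proves the first claim.

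Consider the ideal sequence in which every $y_i[k]$ equals the exact average $\bar y[k]$ of the $\zeta_i[k]$. Averaging is nonexpansive. The map $y\mapsto y-\nabla F_i(y,\xi_i)/\Theta$ is $(1-1/\chi)$-Lipschitz in $y$ and 1-Lipschitz in $\xi_i$. By induction, each ideal $\zeta[k]$ is a $\chi$-Lipschitz function of $\xi$, so it is $\chi\sigma$-concentrated. It also inherits symmetry (a) about $x^\circ$, or symmetry (b).

Thus Theorem 1 applies to each ideal stage with $\kappa=0$. Use it with $2\ell+\ln(k_0+1)\le C\ell$ in place of $\ell$. With probability at least $1-e^{-2\ell}$, all ideal stages settle within time $t_1$. On this event the actual and ideal sequences coincide.

For the ideal sequence, the last run starts at a point satisfying
$$\nabla f_i(x_i)-\nabla f_i(\bar y[k_0-1])=\Theta\big(\bar y[k_0]-\bar y[k_0-1]\big).$$
The points $\bar y[k]$ are gradient descent iterates for $f/N$ with step $1/\Theta$. Their increments contract by the factor $1-1/\chi$, and the first increment has norm at most $\|\Pi\zeta[0]\|/\sqrt N$. By (5) and strong convexity, the starting energy satisfies
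$$W\le\sum_i\|x_i-\bar y[k_0-1]\|^2\le\chi^2e^{-4\ell}\|\Pi\zeta[0]\|^2.$$
Its expectation is at most $C\sigma^2e^{-3\ell}$. Hence $W\le C\sigma^2$ with probability at least $1-e^{-3\ell}$, and (6) then bounds the last run by $C\tau/\nu$. Adding the $k_0+1$ stages completes the proof. ∎

Finally, let the topology switch among finitely many connected graphs. The switching signal is deterministic and has finitely many switches on each bounded interval. In case (b) of Assumption 2, the same group is required to preserve all the graphs.

**Theorem 4.** Theorems 1 and 3 hold under such switching, with $\Gamma$ and $\bar a$ replaced by their maxima over the graphs.

**Proof 11.** The functions $W$ and $Q$ do not involve the graph, and two solutions see the same graph at each time. Hence Lemmas 4 and 5 and identity (12) remain valid. Applying Proposition 1 at each time to the active graph gives (14) with the largest $\Gamma$, and (15) holds with the largest $\bar a$. The remaining steps use the graph only through these facts. ∎

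## 4. EXAMPLE

We compare the time scales analytically on the three-dimensional grid. Take $\nu=4/5$, which is the choice $q=4$, $p=5$ in Wu and Li (2020). Use the costs (16) with $n=1$, $H_i=1$ and $x^\circ=0$, and fix $\sigma$ and the positive gains. Here $\Gamma$ has order one and $\lambda_2$ has order $N^{-2/3}$.

First replace the noise by deterministic data $\psi$ that increase linearly from $-\sigma$ to $\sigma$ along one axis. The states remain in $[-\sigma,\sigma]$, because the largest state cannot increase and the smallest cannot decrease. Applying (18) to the data $0$ and $\psi$ gives
$$T\ge c\,\|\psi\|^2/D(\psi)\ge cL^{2-\nu},$$
with $c$ independent of $L$. This lower bound is valid for every $d$ and $\nu$. In the present case it has order $N^{2/5}$, and (6) gives a matching upper bound for all data in $[-\sigma,\sigma]^N$.

Next consider the linear ZGS algorithm with gain $\alpha$ and Gaussian data. Its slowest mode gives $\mathbb E\|\Pi x(t)\|^2\ge\sigma^2e^{-2\alpha\lambda_2t}$. The resulting orders are as follows.

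| Quantity | Order in $N$ |
|---|---|
| Settling-time bound of Wu and Li (2020) | $N^{13/15}$ |
| Time for linear ZGS to reach total mean square error $\sigma^2/2$ | at least $N^{2/3}$ |
| Settling time of (4), worst bounded data | $N^{2/5}$ |
| Diameter of the network | $N^{1/3}$ |
| Settling time of (4), Gaussian data, with probability at least $1-1/N$ | at most $\ln^3N$ |

## 5. CONCLUSION

For quadratic costs with independent isotropic Gaussian noise, one Sobolev constant determines the typical settling time of the finite-time ZGS algorithm on every connected graph, up to a cubed logarithm. On grids this gives a sharp transition between polynomial and polylogarithmic time at $\nu=4/(d+2)$. The upper bound also covers other concentrated symmetric noise, switching among connected graphs, and smooth strongly convex costs with either small noise or a warm start. We have not determined the exact logarithmic factor. Discrete noise, skewed noise on irregular graphs, and non-quadratic costs with large noise and no warm start also remain open.
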